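# Fixed Equalizers Are Lossless in Robust Conic Downlink Precoding Exactly for Complex Ellipsoids

Claude

*Autonomous unpublished manuscript*

***Abstract*—Robust precoding for a multi-antenna base station with single-antenna users has two classical convex formulations. One imposes a second-order cone version of each signal-to-interference-plus-noise ratio (SINR) target on all channels in an uncertainty region. The other bounds the worst-case mean square error (MSE) behind a fixed equalizer. Vučić and Boche proved that the second is a restriction of the first, yet saw no difference between them in simulations. We determine the compact regions for which the two always agree. If the convex hull of each region is a complex ellipsoid, they have the same feasible precoders. Every other region gives different optimal powers in some system with at most three users, all having that region. For centrally symmetric regions, the largest ratio between the MSE levels guaranteed by the two formulations lies between $\omega^2$ and $1+\omega^2$, where $\omega$ measures the imbalance between in-phase and quadrature widths. Real ellipsoids attain the lower bound, and boxes attain the upper bound. For boxes with equal sides, the loss is at most one bit per user, and this constant is sharp.**

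***Index Terms*—Multiuser multiple-input single-output (MISO) systems, robust precoding, minimax equality, complex ellipsoids, semidefinite programming.**

## I. Introduction

A base station (BS) with an inexact channel estimate can protect a user by enforcing the user's SINR target on a whole region of channels. The resulting constraint is not convex in the precoder. A standard remedy replaces the modulus of the useful gain by its real part [2]. This gives infinitely many second-order cone constraints, with the same uncertain channel on both sides of each. We call the result the *conic problem*.

Vučić and Boche [1] solved the conic problem for ball-shaped regions by the ellipsoid method. They also proposed a much cheaper *virtual MSE problem*, a small semidefinite program (SDP) in which each user has one equalizer for its entire region. They proved that the cheaper design is conservative. In their simulations, however, the two designs performed identically. They further suggested the same route from SINR targets to MSE targets for box-shaped regions.

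This leads to our question: *for which uncertainty regions is the virtual MSE problem lossless, and how much does it lose for the others?*

### A. Related Work and Contributions

The implication from MSE to SINR guarantees was obtained in parallel in [3]. Robust designs with fixed equalizers were later used in multicell systems [4], [5]. Huang, Palomar and Zhang [7] gave an exact SDP for semi-infinite conic beamforming constraints. They used Hildebrand's linear matrix inequality (LMI) for Lorentz-positive maps [6], whose order grows with the product of the numbers of antennas and users. The MSE design and the conic restrictions are benchmarked as separate methods in [8]. We know of no earlier proof that the two problems of [1] coincide, and of no converse.

Our results are the following.

- For complex ellipsoids, which include the balls of [1], the two problems have the same feasible precoders (Theorem 1). The small SDP of [1] therefore solves the conic problem exactly.
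- Up to taking convex hulls, no other compact region has this property. The difference appears in the optimal total power, with at most three users, whatever the number of antennas (Theorem 2).
- We determine the worst-case loss of every region up to an absolute factor, and exactly for real ellipsoids and boxes (Theorems 3 and 4).

The main result is the converse. All comparisons are between the two convex problems. We make no claim about their distance from the nonconvex SINR problem.

Several ideas have precedents. Lemma 1 can also be deduced from strong duality for complex quadratic programs with two constraints [9]. Minimax equalities of a similar kind, for linear operators on a centered unit ball, are due to Gustafson (see [10]) and to Asplund and Pták [11], who used them to characterize inner product spaces. Arocha, Bracho and Montejano [12], [13] proved that a convex body whose complex line sections are discs is a complex ellipsoid. Step 1 of our Appendix follows their use of the minimal ellipsoid and of circles on its boundary. Step 2 is in the spirit of the top-set arguments for taut submanifolds [14].

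### B. Notation

Channels and channel errors are row vectors, and beamformers are column vectors. We write $(\cdot)^*$ for the conjugate transpose, $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, $e_k$ for the $k$th standard basis column, and $j$ for the imaginary unit.

A *complex ellipsoid* is a set $\{c+zB:\ z\in\mathbb C^n,\ \|z\|\le1\}$, where the complex matrix $B$ may have any rank. A *real ellipsoid* is a real-affine image of a Euclidean ball. A *Hermitian quadratic* is a function $zQz^*+\Re(zu)+\beta$ with $Q=Q^*$ and $\beta$ real.

### C. Outline of the Paper

Section II states the two problems. Sections III and IV prove the two directions of the characterization. Section V bounds the loss, Section VI gives examples, and Section VII concludes. The geometric part of the converse is in the Appendix.

## II. System Model

The BS has $M$ antennas and serves $K$ single-antenna users with a precoder $G=[g_1\ \cdots\ g_K]\in\mathbb C^{M\times K}$. The channel $h$ of user $k$ lies in $\hat h_k+\mathcal D_k$, where $\mathcal D_k\subset\mathbb C^M$ is nonempty and compact. The noise variance is $\sigma_k^2>0$. The SINR target is $\gamma_k>0$, and we put $\mu_k=1/(1+\gamma_k)\in(0,1)$.

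The conic problem [1, (22)] minimizes $\|G\|_F^2$ subject to

$$\sqrt{1-\mu_k}\,\big\|[\,hG\ \ \sigma_k\,]\big\|\le\Re(hg_k),\qquad\forall h\in\hat h_k+\mathcal D_k,\ \forall k.\tag{1}$$

The virtual MSE problem [1, Sec. IV-B] minimizes $\|G\|_F^2$ over $G$ and $f_1,\dots,f_K>0$ subject to

$$\big\|[\,hG-f_ke_k^*\ \ \sigma_k\,]\big\|\le f_k\sqrt{\mu_k},\qquad\forall h\in\hat h_k+\mathcal D_k,\ \forall k.\tag{2}$$

Denote the optimal values by $P_C$ and $P_V$, with the value $\infty$ for an infeasible problem. Both constraints are convex in $h$, so they depend only on the convex hull of $\mathcal D_k$.

The inequality in (2) is equivalent to $\varphi_k\le0$, where

$$\begin{aligned}\varphi_k&=\|hG\|^2+\sigma_k^2-2f_k\Re(hg_k)+(1-\mu_k)f_k^2\\&=\left[\|hG\|^2+\sigma_k^2-\frac{(\Re(hg_k))^2}{1-\mu_k}\right]+\frac{\big(\Re(hg_k)-(1-\mu_k)f_k\big)^2}{1-\mu_k}.\end{aligned}\tag{3}$$

If $\varphi_k\le0$, then $\Re(hg_k)>0$ and the bracket is nonpositive, which is (1). This is [1, Theorem 4], and it gives $P_C\le P_V$.

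The difference between the two problems is a minimax gap. For a fixed user, the MSE at receive gain $\zeta=1/f_k$ is

$$\psi(\zeta,h)=\|\zeta hG-e_k^*\|^2+\zeta^2\sigma_k^2.$$

With $h$ ranging over $\hat h_k+\mathcal D_k$, define

$$\mu^C=\max_h\min_{\zeta\ge0}\psi(\zeta,h),\qquad\mu^V=\min_{\zeta\ge0}\max_h\psi(\zeta,h).\tag{4}$$

Then $0<\mu^C\le\mu^V\le1$. The inner minimum in $\mu^C$ equals

$$1-\frac{\max\{\Re(hg_k),0\}^2}{\|hG\|^2+\sigma_k^2}.$$

Hence user $k$ satisfies (1) if and only if $\mu^C\le\mu_k$. It satisfies (2) for some $f_k$ if and only if $\mu^V\le\mu_k$. Thus (1) describes a receiver that adapts its gain, but not its phase, to the actual channel. In (2) the receiver adapts neither.

## III. Complex Ellipsoidal Regions

We first treat a general conic constraint with the same uncertainty on both sides.

**Lemma 1:** For $z\in\mathbb C^n$, let $\xi(z)=\xi_0+zA$ be a complex-affine vector function that never vanishes, and let $t(z)=t_0+\Re(zc)$ with $t_0$ real. The following are equivalent.

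(a) $\|\xi(z)\|\le t(z)$ whenever $\|z\|\le1$.

(b) There is $\tau>0$ such that $\|\xi(z)\|^2\le2\tau t(z)-\tau^2$ whenever $\|z\|\le1$.

(c) There are $\tau>0$ and $\lambda\ge0$ such that

$$\begin{bmatrix}2t_0-\tau-\lambda&c^*&\xi_0\\c&\lambda I&A\\\xi_0^*&A^*&\tau I\end{bmatrix}\succeq0.\tag{5}$$

*Proof:* By a Schur complement, (5) states that

$$2t(z)-\tau-\|\xi(z)\|^2/\tau\ge\lambda(1-\|z\|^2)\qquad\text{for all }z\in\mathbb C^n.$$

So (b) and (c) are equivalent by the S-lemma [15, App. B]. Statement (b) implies (a), because it forces $t>0$ and because $2\tau t-\tau^2\le t^2$.

Assume (a), and put

$$q_\tau(z)=\tau^2-2\tau t(z)+\|\xi(z)\|^2,\qquad\Psi(\tau)=\max_{\|z\|=1}q_\tau(z).$$

Since $q_\tau$ is convex, $\Psi(\tau)$ is also its maximum over the ball. The function $\Psi$ is continuous and coercive on $\mathbb R$. Let $\tau$ be a minimizer, and let $X$ be the set of maximizers of $q_\tau$ on the sphere.

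We have $\partial q_\tau/\partial\tau=2(\tau-t)$. If this had one strict sign throughout the compact set $X$, a small change of $\tau$ would decrease $\Psi$. Therefore

$$\min_Xt\le\tau\le\max_Xt.\tag{6}$$

By the S-lemma, there is $\nu\ge0$ such that $\Psi(\tau)-q_\tau(z)-\nu(1-\|z\|^2)$ is nonnegative on $\mathbb C^n$. This function is a Hermitian quadratic, so its zero set is a *complex* affine subspace. The set $X$ is the intersection of that subspace with the unit sphere. It is therefore a point or a sphere of odd real dimension, and in either case it is connected.

By (6), some $z\in X$ has $t(z)=\tau$. At that point, (a) gives $\tau\ge\|\xi(z)\|>0$ and $\Psi(\tau)=\|\xi(z)\|^2-t(z)^2\le0$. This is (b). ∎

**Theorem 1:** If $\operatorname{conv}\mathcal D_k$ is a complex ellipsoid, then $\mu^C=\mu^V$ for user $k$ and every $G$. If this holds for all users, then (1) and (2) admit the same precoders, and $P_C=P_V$.

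*Proof:* Write the channels as a complex-affine function of $z$, with $\|z\|\le1$. Suppose that user $k$ satisfies (1). Apply Lemma 1 with $\xi=[hG\ \ \sigma_k]$ and $t=\Re(hg_k)/\sqrt{1-\mu_k}$. For $f_k=\tau/\sqrt{1-\mu_k}$, statement (b) reads $\varphi_k\le0$.

Thus $\mu^C\le\mu_k$ implies $\mu^V\le\mu_k$ for every $\mu_k\in(0,1)$. Together with $\mu^C\le\mu^V\le1$, this proves the claims. ∎

Since the feasible sets coincide, the equivalence persists under any other objective or additional constraints on $G$, such as per-antenna power limits. Over the real field the proof fails at one place: $X$ can consist of two points.

## IV. All Other Regions

**Theorem 2:** Let $\mathcal D\subset\mathbb C^M$ be nonempty and compact, and suppose that $\operatorname{conv}\mathcal D$ is not a complex ellipsoid. Then there is a system with $K\le3$ users and $\mathcal D_1=\dots=\mathcal D_K=\mathcal D$ for which

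$$P_C<P_V<\infty.$$

The norms of all its channel estimates can be made larger than any prescribed number.

We first reduce the dimension. We then find an ellipsoid that touches the region in two separate places. Finally, we build a system whose optimal MSE design has this ellipsoid as the set of errors tolerated by its first user.

### A. Geometry of the Region

**Lemma 2:** Under the assumptions of Theorem 2, there are $n\in\{1,2\}$ and $U\in\mathbb C^{M\times n}$ with $U^*U=I$ such that $\mathcal D'=\mathcal DU$ has complex affine hull $\mathbb C^n$ and $\operatorname{conv}\mathcal D'$ is not a complex ellipsoid.

*Proof:* For $M=1$, take $U=1$. Let $M\ge2$, and suppose that $\operatorname{conv}(\mathcal DU)$ is a complex ellipsoid for every $U$ with two orthonormal columns. The support function $\vartheta(g)=\max_{\delta\in\mathcal D}\Re(\delta g)$ then satisfies

$$\vartheta(Ux)=\Re(c_Ux)+\|B_Ux\|$$

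for suitable $c_U$ and $B_U$.

Any two vectors lie in the range of some such $U$. Hence the odd part of $\vartheta$ is real-linear, and its even part is a complex seminorm obeying the parallelogram law. By the Jordan–von Neumann theorem [16], such a seminorm comes from a Hermitian form. So $\vartheta(g)=\Re(cg)+\|Bg\|$, which is the support function of a complex ellipsoid. This is a contradiction.

Choose $U$ for which $\operatorname{conv}(\mathcal DU)$ is not a complex ellipsoid. If $\mathcal DU$ lies in a complex line, replace $U$ by $Ux$, where $x$ is a unit vector such that multiplication by $x$ is injective on that line. ∎

For $S\succ0$ and $c\in\mathbb C^n$, put $F(\delta)=(\delta-c)S(\delta-c)^*$. We call $F$ *circumscribed* if $F\le1$ on $\mathcal D'$. Its *contact set* is $X=\{\delta\in\mathcal D':F(\delta)=1\}$.

**Lemma 3:** For $\mathcal D'$ as in Lemma 2, there are a circumscribed $F$ and points $p,q\in X$ such that $m=(2p+q)/3$ satisfies

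$$\Re\big((\delta-m)S(c-m)^*\big)\ne0,\qquad\forall\delta\in X.\tag{7}$$

*Proof:* See Appendix A. ∎

### B. Construction of the System

*Proof of Theorem 2:* Take $U,S,c,p,q,m$ from Lemmas 2 and 3, and let $K=n+1$. Until the last step, only user 1 is uncertain: $\mathcal D_1=\mathcal D$, and $\mathcal D_k=\{0\}$ for $k\ge2$.

We construct a precoder $G_0=UW$ with $W=[w_1\ \cdots\ w_K]$ and $WW^*=S$. At $G_0$, the constraints depend on a channel $h$ only through its reduction $x=hU$.

*Step 1: The first user.* Put

$$v=c-m,\qquad d=\sqrt{vSv^*},\qquad\alpha=\frac1{\sqrt2\,d},\qquad w_1=\alpha Sv^*.$$

Here $d>0$ by (7). Since $w_1^*S^{-1}w_1=1/2$, the matrix $S_-=S-w_1w_1^*$ is positive definite. For a parameter $s>\max\{1,d^{-2}\}$, set

$$\hat x_1=sv-c,\qquad\sigma_1^2=sd^2-1,\qquad f_1=\frac s\alpha,\qquad1-\mu_1=\frac{s-1}{2s}.$$

For $x=\hat x_1+\delta'$ with $\delta'\in\mathcal D'$, substitution gives

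$$\varphi_1=F(\delta')-1,\qquad xw_1-(1-\mu_1)f_1=\alpha(\delta'-m)Sv^*.\tag{8}$$

So user 1 satisfies (2), with equality at $p$ and $q$.

Choose preimages of $p$ and $q$ in $\mathcal D$, and let the random error $\delta$ take these two values with probabilities $2/3$ and $1/3$. Put $x_1=\hat x_1+\delta U$. Then $\mathrm Ex_1=(s-1)v$ and $\mathrm E(x_1w_1)=(1-\mu_1)f_1$.

*Step 2: The other users.* Fix $t>0$ with $tS_-\succ S^2$, and define

$$y_1=\frac{t\alpha^2}{s(s-1)},\qquad N=tS-S^2-y_1S\,\mathrm E(x_1^*x_1)\,S.$$

As $s\to\infty$, the last subtracted term tends to $tw_1w_1^*$, so $N\to tS_--S^2$. Fix $s$ large enough that $0\prec N\prec tS_-$. Diagonalizing $S_-^{-1/2}NS_-^{-1/2}$ gives nonzero vectors $w_2,\dots,w_K$ and numbers $y_k\in(0,t)$ with

$$S_-=\sum_{k=2}^Kw_kw_k^*,\qquad N=\sum_{k=2}^Ky_kw_kw_k^*.$$

This determines $W$. For $k\ge2$, let $\kappa_k=w_k^*S^{-1}w_k\in(0,1]$, and set

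$$x_k=\hat x_k=w_k^*S^{-1},\qquad f_k=\frac t{y_k}>1,\qquad\sigma_k^2=\kappa_k(f_k-1),\qquad1-\mu_k=\frac{\kappa_k}{f_k}.$$

Then $x_kw_k=\|x_kW\|^2=\kappa_k=(1-\mu_k)f_k$, and hence $\varphi_k=0$.

These definitions give

$$I+\sum_{k=1}^Ky_k\mathrm E(x_k^*x_k)=tS^{-1},\qquad y_kf_k\,\mathrm Ex_k=tw_k^*S^{-1}\quad(1\le k\le K).\tag{9}$$

With the residuals $r_k=x_kW-f_ke_k^*$, it follows that

$$W+\sum_ky_k\mathrm E(x_k^*r_k)=tS^{-1}W-tS^{-1}W=0.\tag{10}$$

*Step 3: The full channel estimates.* Let $\hat h_k=\hat x_kU^*+z_k$, where $z_kU=0$. Put $h_1=\hat h_1+\delta$, and $h_k=\hat h_k$ for $k\ge2$. We choose the $z_k$ so that

$$G_0+\sum_ky_k\mathrm E(h_k^*r_k)=0.\tag{11}$$

Multiplied on the left by $U^*$, this equation is (10). Multiplied by $\Pi=I-UU^*$, it reads

$$[z_1^*\ \cdots\ z_K^*]\,R=-y_1\Pi\,\mathrm E(\delta^*r_1),\tag{12}$$

where $R$ has rows $y_k\mathrm Er_k$. By (9),

$$R=\operatorname{diag}(t/f_k)\,\big(W^*S^{-1}W-\operatorname{diag}(y_kf_k^2/t)\big).$$

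The matrix $W^*S^{-1}W$ is an orthogonal projector. The number $y_kf_k^2/t$ equals $s/(s-1)$ for $k=1$ and $f_k$ for $k\ge2$, so it always exceeds one. Thus $R$ is invertible. The solution of (12) has its columns in the range of $\Pi$, as required.

*Step 4: Optimality for the virtual MSE problem.* Keep only the constraints (2) that belong to the finitely many values of $h_1,\dots,h_K$. All of them are active at $(G_0,f)$. Equation (11) and the identities $\mathrm E(x_kw_k)=(1-\mu_k)f_k$ say that

$$\|G\|_F^2+\sum_ky_k\mathrm E\varphi_k$$

is stationary there, in $G$ and in $f$ respectively.

At an active constraint, the gradient of $\varphi_k$ is $2f_k\sqrt{\mu_k}$ times the gradient of the convex function $\|[hG-f_ke_k^*\ \ \sigma_k]\|-f_k\sqrt{\mu_k}$. So the Karush–Kuhn–Tucker conditions hold, and $(G_0,f)$ is optimal for this convex relaxation. It also satisfies all of (2). Hence $P_V=\|G_0\|_F^2$.

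*Step 5: A cheaper conic design.* By (8), the bracket in (3) for user 1 equals

$$F(\delta')-1-\frac{\alpha^2}{1-\mu_1}\Big(\Re\big((\delta'-m)Sv^*\big)\Big)^2.$$

This is negative on $\mathcal D'\setminus X$ because $F<1$ there, and negative on $X$ by (7). So user 1 satisfies (1) strictly on its whole compact region.

Multiply the first column of $G_0$ by a number slightly below one. User 1 still satisfies (1), the other users see no additional interference, and the power decreases. Thus $P_C<P_V$.

*Step 6: A common region.* Fix $\delta_0\in\mathcal D$ and a large number $L$. Give each user $k\ge2$ the estimate $L\hat h_k-\delta_0$, the noise variance $L^2\sigma_k^2$ and the region $\mathcal D$. After rescaling by $L$, this amounts to the old estimate and noise variance with the region $(\mathcal D-\delta_0)/L$. That region contains $0$, so $P_V$ does not decrease.

Multiplying all variables of a feasible point of either old problem by $1+\eta$, with $\eta>0$, makes every constraint strict, because $\sigma_k>0$. The scaled point therefore remains feasible for large $L$. Taking first $\eta$ small and then $L$ large preserves $P_C<P_V<\infty$.

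Finally, $s$ and $L$ can be arbitrarily large, and hence so can the norms of all estimates. ∎

## V. The Size of the Loss

Define the *loss factor* of a region by

$$\Lambda(\mathcal D)=\sup\frac{\mu^V}{\mu^C},$$

where the supremum is over all $K$, precoders, estimates and noise variances for a user with region $\mathcal D$. The rate guaranteed by a target $\mu$ is $\log_2(1+\gamma)=-\log_2\mu$. So $\log_2\Lambda$ is the worst-case loss in bits per user. By Theorems 1 and 2, $\Lambda(\mathcal D)=1$ if and only if $\operatorname{conv}\mathcal D$ is a complex ellipsoid.

### A. General Bounds

For $g\in\mathbb C^M$, let

$$a(g)=\tfrac12\Big(\max_{\delta\in\mathcal D}\Re(\delta g)-\min_{\delta\in\mathcal D}\Re(\delta g)\Big),\qquad b(g)=a(jg).$$

These are the in-phase and quadrature half-widths of the planar set $\mathcal Dg$. Let $\omega$ be the least number in $[1,\infty)$ such that $a(g)\le\omega b(g)$ for all $g$, and let $\omega=\infty$ if there is none.

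**Theorem 3:** Every nonempty compact region satisfies

$$\omega^2\le\Lambda(\mathcal D)\le1+4\omega^2.$$

If $\mathcal D$ is centrally symmetric, then $\Lambda(\mathcal D)\le1+\omega^2$. If $\mathcal D$ is a real ellipsoid, then $\Lambda(\mathcal D)=\omega^2$.

*Proof:* For the lower bound, let $K=1$ and take $g$ with $a=a(g)>0$. Write $b=b(g)$. Choose $\hat h$ so that the axis-parallel bounding rectangle of $(\hat h+\mathcal D)g$ is centered at a real number $t>a$. Then

$$\mu^C\le\frac{b^2+\sigma^2}{(t-a)^2},\qquad\mu^V\ge\min_\zeta\max_\pm\big(1-\zeta(t\pm a)\big)^2=\frac{a^2}{t^2}.\tag{13}$$

Letting $t\to\infty$ and $\sigma\to0$ gives $\Lambda\ge a^2/b^2$. Since also $\Lambda\ge1$, we obtain $\Lambda\ge\omega^2$.

For the upper bounds, we may assume that $\omega<\infty$ and $\mu:=\mu^C<1$. Let $g$ be the user's beamformer, and let $t_0\pm a$ be the extreme values of $t=\Re(hg)$. Constraint (1) with target $\mu$ gives $t_0>a$ and

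$$\psi(\zeta,h)\le1-2\zeta t+\frac{\zeta^2t^2}{1-\mu}=\mu+(1-\mu)\Big(1-\frac{\zeta t}{1-\mu}\Big)^2.$$

The choice $\zeta=(1-\mu)/t_0$ yields

$$\mu^V\le\mu+(1-\mu)\frac{a^2}{t_0^2}\le\mu+(1-\mu)\,\omega^2\frac{b^2}{t_0^2}.\tag{14}$$

Constraint (1) also gives $|\Im(hg)|\le T\,\Re(hg)$, where $T=\sqrt{\mu/(1-\mu)}$. Hence $b\le T(t_0+a)\le2Tt_0$.

If $\mathcal D$ is centrally symmetric, the extremes of $\Im(hg)$ occur at two opposite channels. Their values of $\Re(hg)$ average to $t_0$, so $b\le Tt_0$. Substitution in (14) proves both upper bounds.

Now let $\mathcal D$ be a real ellipsoid, which we may center at $0$. Its support function is $a$, and $a^2$ is a real quadratic form. The form $(a^2+b^2)/(1+\omega^2)$ is invariant under $g\mapsto jg$, so it is Hermitian. Its square root is therefore the support function of a complex ellipsoid $\mathcal E$. From $a/\omega\le b\le\omega a$ we get $\mathcal E\subseteq\mathcal D\subseteq\omega\mathcal E$.

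For any vectors $u$ and $w$,

$$\|u+\omega w\|=\Big\|\tfrac{\omega+1}2(u+w)-\tfrac{\omega-1}2(u-w)\Big\|\le\omega\max_\pm\|u\pm w\|.$$

Since $\psi$ is the squared norm of an affine function of the error, this gives $\mu^V(\omega\mathcal E)\le\omega^2\mu^V(\mathcal E)$. By Theorem 1,

$$\mu^V(\mathcal D)\le\omega^2\mu^V(\mathcal E)=\omega^2\mu^C(\mathcal E)\le\omega^2\mu^C(\mathcal D).\qquad∎$$

### B. Rectangular Regions

For $\varepsilon\ge\varepsilon'>0$, consider the box

$$\mathcal D=\{\delta:\ |\Re\delta_i|\le\varepsilon,\ |\Im\delta_i|\le\varepsilon',\ i=1,\dots,M\}.\tag{15}$$

The model of [1, Sec. V] is the case $\varepsilon=\varepsilon'$.

**Theorem 4:** For the box (15), $\omega=\varepsilon/\varepsilon'$ and $\Lambda(\mathcal D)=1+\omega^2$. Redesigning the precoder does not reduce this factor. For every $\Lambda'\in[1,1+\omega^2)$, there are a single-user system and a target $\mu<1/\Lambda'$ such that (1) is feasible with target $\mu$, while (2) is infeasible with target $\Lambda'\mu$.

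*Proof:* We have $a(g)=\sum_i(\varepsilon|\Re g_i|+\varepsilon'|\Im g_i|)$, where the $g_i$ are the entries of $g$. The same formula with $\varepsilon$ and $\varepsilon'$ exchanged gives $b(g)$. Thus $\omega=\varepsilon/\varepsilon'$, and Theorem 3 gives $\Lambda\le1+\omega^2$.

Let $K=1$ and $\hat h=te_1^*$, with $t$ large. For $g=\beta e_1$ with $\beta>0$, the first bound in (13) becomes

$$\mu^C\le\frac{\varepsilon'^2+\sigma^2/\beta^2}{(t-\varepsilon)^2}.$$

So (1) is feasible for every target above $\varepsilon'^2/(t-\varepsilon)^2$.

Now take any $g$ and $\zeta$. Put $u=\zeta e_1^*g$ and $\nu=\varepsilon^2+\varepsilon'^2$. Averaging $\psi$ over the four errors $(\pm\varepsilon\pm j\varepsilon')e_1^*$ gives

$$\max_h\psi(\zeta,h)\ge|1-tu|^2+\nu|u|^2\ge\frac{\nu}{t^2+\nu}.\tag{16}$$

So (2) is infeasible for every target below $\nu/(t^2+\nu)$. As $t\to\infty$, both thresholds tend to zero and their ratio tends to $1+\omega^2$. ∎

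In particular, for the boxes of [1] and any target vector $\boldsymbol\mu$ with entries below $1/2$,

$$P_V(2\boldsymbol\mu)\le P_C(\boldsymbol\mu)\le P_V(\boldsymbol\mu),$$

and no smaller constant can replace $2$.

## VI. Examples and Discussion

The examples below are computed analytically.

*A square.* Let $K=M=1$, $\hat h=1$ and $\varepsilon=\varepsilon'=0.1$. The conic problem is feasible for every $\gamma<81$, or about 19.1 dB. By (16), the virtual MSE problem is infeasible for every $\gamma>50$, or about 17.0 dB. The two problems can thus differ in feasibility as well as in power.

*A phase-invariant region.* Invariance under $\delta\mapsto e^{j\phi}\delta$ does not remove the loss. Let $\mathcal D=\{\delta\in\mathbb C^2:|\delta_1|+|\delta_2|\le1\}$, and consider user 1 with

$$G=\begin{bmatrix}\sqrt2&1\\\sqrt2&-1\end{bmatrix},\qquad\hat h_1G=[\,t\ \ 1\,],\qquad t>\sqrt2.$$

At the extreme points of $\mathcal D$,

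$$(\Im(hg_1))^2+|hg_2|^2=2\sin^2\phi+|1\pm e^{j\phi}|^2\le9/2.$$

By convexity, the bound $9/2$ holds on all of $\mathcal D$. Hence $\mu^C\le(9/2+\sigma_1^2)/(t-\sqrt2)^2$. Averaging $\psi$ over the errors $[1\ \ 0]$ and $[0\ \ {-1}]$ gives $\mu^V\ge6/(t^2+6)$. Therefore $\Lambda(\mathcal D)\ge4/3$.

For a phase-invariant region the loss requires interference. With $K=1$, the constraints depend only on $\operatorname{conv}(\mathcal Dg)$, which is a disc. So Theorem 2 would be false with a single user.

*A real ball.* A ball of positive radius in $\mathbb R^M\subset\mathbb C^M$ has $\omega=\infty$, so its loss factor is infinite. Theorem 1 therefore relies on the complex structure, which is lost when (1) is treated as a general real conic constraint.

### A. Notes on Problem Size

For a ball, constraint (1) says that a linear map sends the Lorentz cone of dimension $2M+1$ into that of dimension $2K+2$. The LMI of [6] for such maps has real order $2M(2K+1)$ and contains auxiliary matrix variables.

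By Theorem 1, the LMI [1, (15)] describes the same set of precoders. It has real order $2(M+K+2)$ and two auxiliary scalars per user. For $M=K=8$, the orders are 272 and 36. It also follows that, for balls, none of the further restrictions of (1) proposed in [2] can use less power than the virtual MSE design.

Lemma 1 is not limited to (1). For example, it applies to the less conservative constraint

$$\sqrt{\gamma_k}\,\big\|[\,hG_{-k}\ \ \sigma_k\,]\big\|\le\Re(hg_k),$$

where $G_{-k}$ omits the $k$th column. Over a complex ellipsoid, (5) represents this constraint exactly by an LMI whose order is linear in $M+K$.

## VII. Conclusion

The agreement observed in [1] between the conic and virtual MSE designs is an identity. It holds for all systems with a given compact region exactly when the convex hull of that region is a complex ellipsoid, and three users suffice to expose any other shape. The worst-case loss is determined, up to an absolute factor, by the imbalance between in-phase and quadrature widths. For boxes with equal sides, its supremum is one bit per user.

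We have not determined whether two users always suffice in Theorem 2. The exact supremum of $\Lambda$ over phase-invariant regions is also open. Our results place it between $4/3$ and $2$.

## Appendix A: Proof of Lemma 3

*Step 1: An incomplete circle of contact points.* Choose a circumscribed $F$ that maximizes $\det S$. To see that one exists, write $F(\delta)=\|\delta B-u\|^2$ with $B\succeq0$. The pairs $(B,u)$ with $F\le1$ on $\mathcal D'$ form a compact set, because $\mathcal D'$ affinely spans $\mathbb C^n$. By maximality, the contact set $X$ is nonempty.

The set $X$ lies in no complex affine hyperplane. Otherwise, let $\chi$ be a nonconstant complex-affine function vanishing on $X$. As $\eta\downarrow0$, the maximizers of $F+\eta|\chi|^2$ on $\mathcal D'$ approach $X$, so its maximum is $1+o(\eta)$. This function is nonnegative, and its quadratic part has determinant $(1+\beta\eta)\det S$ for some $\beta>0$. Subtracting its minimum over $\mathbb C^n$ and dividing by $1+o(\eta)$ gives a circumscribed function with a larger determinant, a contradiction.

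We claim that some complex line $\mathcal L$ meets $X$ in at least two points, but not in the whole circle $\mathcal L\cap\{F=1\}$. Suppose not. We show that $X=\{F=1\}$. Then $\operatorname{conv}\mathcal D'$ is the complex ellipsoid $\{F\le1\}$, contrary to assumption.

For $n=1$, this is immediate. For $n=2$, choose complex-affine coordinates in which $0\in X$ and $\{F=1\}$ is the sphere $\|\delta\|^2=2\Re\delta_1$. Each nonzero point of this sphere has a unique representation

$$[\,1\ \ u\,]/z,\qquad2\Re z=1+|u|^2.\tag{17}$$

For fixed $u$, these points and $0$ form the circle on one complex line. So membership in $X$ depends only on $u$. The set $Y$ of admissible values of $u$ is closed. It contains two distinct points $u_0,u_1$, since $X$ lies in no complex line.

Let $\theta$ be nonreal, and put $u_\theta=(1-\theta)u_0+\theta u_1$. Choose $z_0,z_1$ satisfying (17) for $u_0,u_1$. Their imaginary parts are free. Since $\Im\theta\ne0$, we can adjust $\Im z_1$ so that $z_\theta=(1-\theta)z_0+\theta z_1$ satisfies (17) for $u_\theta$. Then

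$$\frac{[\,1\ \ u_\theta\,]}{z_\theta}=\frac{(1-\theta)z_0}{z_\theta}\cdot\frac{[\,1\ \ u_0\,]}{z_0}+\frac{\theta z_1}{z_\theta}\cdot\frac{[\,1\ \ u_1\,]}{z_1}.$$

This point lies on the sphere and on the complex line through two distinct points of $X$. Hence $u_\theta\in Y$. So $Y$ is dense and closed, which gives $Y=\mathbb C$ and proves the claim.

*Step 2: Isolating two contact points.* The set $X\cap\mathcal L$ is a closed proper subset of a circle and has at least two points. Let $p_0\ne q_0$ be the endpoints of a complementary open arc. Their chord defines a real-affine function $\ell$ on $\mathbb C^n$ that vanishes at $p_0,q_0$ and is negative on the rest of $X\cap\mathcal L$. Let $\lambda$ be a real-affine function with $\lambda(p_0)=1$ and $\lambda(q_0)=-1$.

Let $B_p,B_q$ be open balls of small radius $r$ about $p_0,q_0$, with disjoint closures. Consider the compact set of pairs $(\delta,\theta)$ given by

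$$Z=\big((\mathcal D'\setminus(B_p\cup B_q))\times[-1,1]\big)\cup\big((\mathcal D'\setminus B_p)\times\{1\}\big)\cup\big((\mathcal D'\setminus B_q)\times\{-1\}\big).$$

We use an elementary fact. Suppose that $\phi_0\le0$ and $\phi_1$ are continuous on a compact set, and that $\phi_1<0$ wherever $\phi_0=0$. Then $\phi_0+\eta\phi_1<0$ on that set for all small $\eta>0$. We apply it three times.

1. On the part of $Z$ with $\delta\in X\cap\mathcal L$, the function $\ell$ vanishes only at $(q_0,1)$ and $(p_0,-1)$. At both, $\theta\lambda=-1$. So $\ell+\eta_1\theta\lambda<0$ on this part for small $\eta_1>0$.
2. On the part of $Z$ with $\delta\in X$, it follows that $-\operatorname{dist}(\delta,\mathcal L)^2+\eta_2(\ell+\eta_1\theta\lambda)<0$ for small $\eta_2>0$.
3. On all of $Z$, taking $\phi_0=F-1$ gives, for small $\eta_3>0$,

$$F_\theta(\delta):=F(\delta)+\eta_3\Big(-\operatorname{dist}(\delta,\mathcal L)^2+\eta_2\big(\ell(\delta)+\eta_1\theta\lambda(\delta)\big)\Big)<1.\tag{18}$$

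We take all $\eta_i\le r$.

For every $\theta\in[-1,1]$, we have $\max\{F_\theta(p_0),F_\theta(q_0)\}\ge1$. By (18), all maximizers of $F_\theta$ on $\mathcal D'$ therefore lie in $B_p\cup B_q$. They lie in $B_p$ for $\theta=1$ and in $B_q$ for $\theta=-1$.

The values of $\theta$ with a maximizer in $\overline{B_p}$ form a nonempty closed set, as do those with a maximizer in $\overline{B_q}$. These two sets cover $[-1,1]$, so they intersect. Fix $\theta$ in the intersection, and choose maximizers $p\in B_p$ and $q\in B_q$.

Since $\mathcal L$ is a complex line, $F_\theta$ is a Hermitian quadratic. Its coefficients tend to those of $F$ as $r\to0$, so its quadratic part is positive definite for small $r$. Subtract its minimum over $\mathbb C^n$ and scale it to have maximum one on $\mathcal D'$. The result is a circumscribed function whose data tend to $(S,c)$ as $r\to0$. Its contact set lies in $B_p\cup B_q$ and contains $p$ and $q$.

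*Step 3: Verification of (7).* Put $m_0=(2p_0+q_0)/3$ and $\rho=\Re\big((p_0-c)S(q_0-c)^*\big)$. Since $p_0\ne q_0$ and $F(p_0)=F(q_0)=1$, we have $\rho<1$. Direct calculation gives

$$\Re\big((p_0-m_0)S(c-m_0)^*\big)=-\frac{1-\rho}9,\qquad\Re\big((q_0-m_0)S(c-m_0)^*\big)=\frac{2(1-\rho)}9.$$

Both numbers are nonzero. By continuity, the circumscribed function and the points $p,q$ from Step 2 satisfy (7) when $r$ is small enough. ∎
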